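# The Limits of Advice in Online Conversion with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much untrusted advice *of any kind* can help in the minimization variant of online conversion with switching costs. Marginal prices lie in $[L,U]$, the switching coefficient is $\beta$, and $\alpha$ is the optimal ratio without advice. As in the original analysis, demand left for the compulsory trade costs $U$ per unit, and guarantees must hold for every horizon.

We give an explicit lower bound on the consistency of every $\gamma$-robust algorithm, randomized or not. An algorithm that receives a forecast of the cost functions matches it for all $\gamma\ge\alpha+2\beta/L$, even with convex costs and rate constraints. For $2\alpha\le\gamma\le U/L$, this frontier is exactly that of one-way trading *without* switching costs, and it can beat the optimal trade-off for decision advice by a factor $\Omega(U/L)$.

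For smaller $\gamma$ we do not determine the whole frontier, but we find its behavior at the endpoint. As $\epsilon\to0$, the optimal robustness at consistency $\alpha-\epsilon$ is $\alpha+\epsilon^{(2\beta\alpha^2/U+o(1))/\epsilon}$.

## 1 Introduction

In online conversion with switching costs (OCS), a player buys one unit of an asset before a deadline. Costs are revealed one step at a time, and every change in the purchasing rate is penalized. Lechowicz et al. [1] introduced the problem to model tasks such as carbon-aware EV charging, and identified its optimal competitive ratio $\alpha$.

Such applications come with forecasts. A learning-augmented algorithm should perform well when its advice is right (*consistency*) and retain a guarantee when it is wrong (*robustness*) [8, 9]. Without switching costs, the optimal trade-off is known for best-price predictions [6, 7]. For OCS, the authors of [1] showed that those predictions are too weak for 1-consistency. They adopted *decision advice*, a predicted optimal schedule, and asked for a lower bound on the trade-off. Their later algorithm CLIP comes with a matching lower bound for decision advice [2], and related work treats spatial allocation [3] and uncertainty-quantified forecasts [4].

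A lower bound for decision advice does not limit other kinds of advice. In both [1] and [4], the advised schedule is computed from a price forecast, which contains more information than the schedule does. This leads to our question:

> *What is the best consistency-robustness trade-off for OCS over all possible advice models?*

### 1.1 Contributions and Techniques

All results concern the minimization variant, with the compulsory trade charged as in Section 2.1.

**Lower bounds.** We show that a robust algorithm must respect a spending budget whenever enough time remains. This yields a lower bound $H(\gamma)$ on consistency for every advice model (Theorem 3.3). The budget also limits how quickly the purchasing rate can grow, which gives a second lower bound near $\gamma=\alpha$ (Theorem 3.4).

**Learning-augmented results.** Given a forecast, we attain $H(\gamma)$ for every $\gamma\ge\alpha+2\beta/L$ (Theorem 4.1). The main difficulty is that the forecast may fail after the player has paid to ramp up, but before that payment has been spread over many steps. A second algorithm matches the lower bound near $\alpha$, including the leading constant in the exponent (Theorem 4.3).

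**Case study.** For $2\alpha\le\gamma\le U/L$, the optimal consistency does not depend on $\beta$ (Theorem 5.1). For example, when $\beta=U/16$ and $\gamma=U/(2L)$, it tends to $5/4$ as $U/L\to\infty$. With decision advice it exceeds $U/(14L)$.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

The horizon $T$ and rate constraints $d_t\in(0,1]$, with $\sum_t d_t\ge1$, are known in advance. At step $t$, the player sees a convex function $g_t$ and chooses $x_t\in[0,d_t]$. Put $b=2\beta$, $x_0=x_{T+1}=0$, and $|x|=\sum_t x_t$. Total upward and downward movement agree, so purchasing and switching together cost

$$C(x)=\sum_{t=1}^T\big[g_t(x_t)+b(x_t-x_{t-1})_+\big].$$

The player must keep the *volume* $|x|$ at most 1. The compulsory trade buys the remainder, giving total cost

$$C(x)+(1-|x|)U .$$

This is how the compulsory trade is charged in the competitive analysis of [1]. Spreading it over $n$ extra steps of price $U$, with switching charged, would add at most $b/n$. We write OPT for the least total cost.

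**Assumptions and additional notation.** Each $g_t$ has $g_t(0)=0$ and slopes in $[L,U]$, where $L>0$ and $0<b<U-L$. Let $\theta=U/L$. An instance is *linear* if all $g_t$ are linear and all $d_t=1$. Our lower bounds use only linear instances, while our algorithms handle all instances. The schedules $x^{\le t}$ and $x^{>t}$ keep the indicated coordinates of $x$ and are zero elsewhere.

**Competitive analysis.** An algorithm may receive an arbitrary message in advance and may randomize. It is *$\eta$-consistent* if every instance has a message for which the expected total cost is at most $\eta\,\mathrm{OPT}$. It is *$\gamma$-robust* if that cost is at most $\gamma\,\mathrm{OPT}$ for every instance and message. Both properties range over all horizons. Advice that arrives gradually is a special case.

Let $\eta^*(\gamma)$ be the infimum consistency at robustness $\gamma$, and let $\gamma^*(\eta)$ be the infimum robustness at consistency $\eta$. For our algorithms the message is a *forecast* $\hat g_1,\dots,\hat g_T$, itself a valid instance, and consistency holds when the forecast is correct.

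### 2.2 Background: Threshold-based Algorithms

El-Yaniv et al. [5] observed that one-way trading algorithms can be viewed as averages of reservation-price rules. We likewise average the schedules of *agents* $u\in[0,1]$. By convexity, the average is feasible and costs at most the average cost.

For a target robustness $\gamma>1$, we use two decreasing threshold functions:

$$\psi(u)=U-b-(U-b-L)e^{-(1-u)/\gamma},\qquad \lambda(u)=U-(U-U/\gamma)e^{u/\gamma}.$$

The second is the usual threshold without switching costs. The substitutions $s=\psi(u)$ and $s=\lambda(u)$ give, respectively,

$$|du|=\frac{\gamma\,ds}{U-b-s},\qquad |du|=\frac{\gamma\,ds}{U-s}.\tag{1}$$

Define the *slack*

$$S=\gamma\psi(0)-U=\gamma L-b-\int_0^1\psi .\tag{2}$$

The ratio $\alpha$ of [1] is the value of $\gamma$ at which $S=0$. At that value, $\psi+\beta$ is the threshold of their RORO algorithm.

Since $\psi$ is pointwise nonincreasing in $\gamma$, for $\gamma\ge\alpha$ we have

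$$(\gamma-\alpha)L\le S\le(\gamma-\alpha)\frac U\alpha,\qquad \lambda\le\psi\le \frac U\alpha<U-b,\qquad b+L\le\alpha L\le b+\frac U\alpha.\tag{3}$$

Here $\lambda\le\psi$ follows from $\psi(u)-\lambda(u)=(b+S/\gamma)e^{u/\gamma}-b$.

## 3 Lower Bounds for Arbitrary Advice

**Definition 3.1 (Budget and frontier).** For $w\in[0,1]$ and $p\in[L,U]$, let

$$B(w)=\gamma L-\int_w^1(\psi+b)=S+\int_0^w(\psi+b)=\gamma\psi(w)-(1-w)U,$$

$$A(p,w)=\int_0^w\max\{p,\lambda(u)\}\,du .$$

For $\gamma\ge\alpha$, let $\bar w(p)$ be the largest $w\in[0,1]$ with $A(p,w)\le B(w)$, and set

$$H(\gamma)=\sup_{p\in[L,U]}\frac{A(p,\bar w(p))+(1-\bar w(p))U}{p}.$$

Informally, $A(p,w)$ is the least a robust player can pay for volume $w$ while prices fall to $p$. The next lemma shows that $B(w)$ is the most it can afford to pay.

**Lemma 3.2.** *For every $\gamma>1$ and $\varepsilon>0$ there is a $T_0$ with the following property. If a deterministic algorithm is $\gamma$-competitive on linear instances of length $T$, then on each of them*

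$$C(x^{\le t})\le B(|x^{\le t}|)+\varepsilon\qquad\text{for all }t\le T-T_0 .$$

*Proof sketch.* As in [1], we interrupt decreasing prices with the price $U$. We make the cheap steps rare and independent. The player then pays almost $b$ extra per unit, while OPT eventually finds a long cheap run. The full proof is in Appendix A.1.

Taking $t=0$ recovers the bound $\gamma\ge\alpha$ of [1].

**Theorem 3.3.** *In every advice model, an $\eta$-consistent and $\gamma$-robust algorithm satisfies $\eta\ge H(\gamma)$.*

**Theorem 3.4.** *Let $1\le\eta<\alpha$ and $\delta=U/\eta-U/\alpha$. Let $\zeta\in(0,1/2)$ satisfy $\zeta\delta\le b/2$. In every advice model, an $\eta$-consistent and $\gamma$-robust algorithm satisfies*

$$\gamma\ \ge\ \alpha+\frac{\alpha b\zeta\delta}{2U^2}\left(\frac{\zeta\delta}{b}\right)^{\lceil b/((1-2\zeta)\delta)\rceil}.$$

*Proof sketch.* For Theorem 3.3, we stop the descending instance of [5, 6, 7] at $p$ and apply the budget. For Theorem 3.4, we offer a price just above $U/\alpha$ for about $b/\delta$ steps. Consistency forces a purchase, but the budget allows only geometric growth from an initial volume proportional to $S$. The full proofs are in Appendix A.2.

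## 4 Learning-augmented Algorithms

### 4.1 Attaining the frontier

Our algorithm, PLAN, follows a precomputed schedule until the forecast fails and then switches to a threshold rule. Switching when advice is contradicted is a familiar device (see, e.g., [11]), and holding volume in reserve for unexpectedly good prices appears in [6, 7]. Our task is to build a schedule that can be abandoned safely at any step, even during a ramp.

The following objects are computed from the forecast. Let $X_t$ be the set of schedules supported on $[1,t]$ that obey the rate constraints, with no limit on volume.

- $K_t(a)$ is the least value of $C(x)$ over $x\in X_t$ with $|x|=a$.
- $\mu(\xi)$ is the left derivative of $K_T$ at $\xi\in(0,1]$.
- $y^{t,s}$ is the coordinatewise least minimizer of $C(x)-s|x|$ on $X_t$, and $Q_t(s)=\min\{1,|y^{t,s}|\}$.
- The *threshold schedule* $x^{[s]}$ is $y^{T,s}$ if $Q_T(s)<1$. Otherwise, let $t^*$ be the first time with $Q_{t^*}(s)=1$. Then $x^{[s]}$ is the convex combination of $y^{t^*-1,s}$ and $y^{t^*,s}$ that has volume 1.

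> **Algorithm 1 (PLAN).**
> 1. Set $\tau=\lambda$ if $\mu(1)\le U-b$, and $\tau=\psi$ otherwise.
> 2. Let $a(u)$ be the measure of $\{\xi\in(0,1]:\mu(\xi)\le U,\ \bar w(\mu(\xi))\ge u\}$.
> 3. If $Q_T(\tau(u))=1$, call agent $u$ *early* and give it the schedule $x^u=x^{[\tau(u)]}$. Otherwise give it a cheapest schedule $x^u$ of volume $a(u)$.
> 4. Play $\int_0^1x^u\,du$ while the cost functions agree with the forecast.
> 5. At the first disagreement, switch to the rule of Lemma A.4, with the least $\nu\ge L$ satisfying $V\le\Phi(\nu)$.

Ties are broken by least Euclidean norm, so all choices are measurable.

**Theorem 4.1.** *For every $\gamma\ge\alpha+2\beta/L$, PLAN is $H(\gamma)$-consistent and $\gamma$-robust. Hence $\eta^*(\gamma)=H(\gamma)$ on this range.*

*Proof sketch.* By submodularity, each agent keeps pace with the offline optimum of every prefix at its threshold. Interrupting an agent costs at most $b$ per unit that it has yet to buy. The slack $S\ge b$ absorbs this cost. The full proof is in Appendices A.3 and A.4.

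The term $2\beta/L$ cannot be reduced by a constant factor (Appendix A.6).

**Proposition 4.2.** *For each $c<1$ there are $L,U,\beta$ and $\gamma\ge\alpha+2c\beta/L$ with $\eta^*(\gamma)>H(\gamma)$.*

PLAN can also be made to tolerate small errors. Feed it $\hat g_t$ whenever $g_t$ is pointwise within a factor $1+\rho$ of $\hat g_t$. This changes the cost of any schedule by at most that factor. Both guarantees then lose at most $(1+\rho)^2$, and consistency holds whenever all forecasts are this accurate.

### 4.2 Near-optimal robustness

**Theorem 4.3.** *Fix $L,U,\beta$. As $\epsilon\downarrow0$,*

$$\gamma^*(\alpha-\epsilon)=\alpha+\exp\!\left(-(1+o(1))\,\frac{2\beta\alpha^2}{U}\cdot\frac1\epsilon\ln\frac1\epsilon\right).$$

*Proof sketch.* Theorem 3.4 gives the lower bound. For the upper bound we mix two algorithms. One plays threshold schedules. The other starts a tiny purchase along the predicted optimum and multiplies its rate as quickly as the switching costs it has avoided allow. Only the initial purchases harm robustness. The full proof is in Appendix A.5.

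Thus no advice improves consistency at robustness exactly $\alpha$. Yet an improvement of $\epsilon$ costs less than every power of $\epsilon$. In the guarantees of [1, 2], it costs $\Omega(\epsilon)$.

## 5 Case Study: Forecasts versus Decision Advice

For $\alpha\le\gamma\le\theta$, let

$$\eta_0(\gamma)=\frac1L\int_0^1\max\{L,\lambda\}=\gamma-(\theta-1)\left(1-\gamma\ln\frac{\theta-1}{\theta-\theta/\gamma}\right).$$

This is the optimal consistency without switching costs. It is the continuous limit of the $k$-min search frontier [7] and the case $\beta=0$ of the trade-off in [2].

**Theorem 5.1.** *If $2\alpha\le\gamma\le\theta$, then $\eta^*(\gamma)=\eta_0(\gamma)$.*

In the decision advice model of [1], the message is a schedule, and consistency must hold whenever that schedule is optimal. The next statement is a weaker form of the lower bound of [2]. We prove it, along with Theorem 5.1, in Appendix A.6.

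**Proposition 5.2.** *With decision advice, $\eta$-consistency and $\gamma$-robustness imply*

$$\eta\ge1+\frac bL\cdot\frac{U-\gamma L}{U-b-L}.$$

Take $\beta=U/16$, $\gamma=\theta/2$, and $\theta\ge64$. By (3), $\alpha\le\theta/8+8\le\gamma/2$, so both statements apply.

| Advice | Optimal consistency at robustness $\theta/2$ |
|---|---|
| Predicted optimal schedule | at least $1+\theta/14$ |
| Forecast of the cost functions | $\eta_0(\theta/2)$, which tends to $5/4$ as $\theta\to\infty$ |

The gap comes from the purchases that a robust player must make while the advised schedule is idle. A forecast lets the player spread them over cheap stretches, whereas the advised schedule does not say where those stretches are.

## 6 Conclusion

We determined the best trade-off that any advice can offer for the minimization variant of OCS when $\gamma\ge\alpha+2\beta/L$, and its logarithmic asymptotics at $\gamma=\alpha$. The exact frontier between these two values remains open. We have not treated the maximization variant or the running time of our algorithms.

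## Appendix A: Proofs

### A.1 The spending budget

In every lower bound, we fix the horizon and one message, and replace the algorithm's decisions by their expectations. By convexity, the resulting deterministic algorithm costs no more. It is therefore $\gamma$-competitive on all instances of that horizon.

**Lemma A.1.** *Let $U'>c_1\ge\dots\ge c_k$. If $V-\sum_{j\le i}(U'-c_j)v_j\le\gamma c_i$ for all $i\le k$, then*

$$\sum_{i=1}^kv_i\ge\frac{V-\gamma c_1}{U'-c_1}+\gamma\sum_{i=2}^k\frac{c_{i-1}-c_i}{U'-c_i}.$$

*Proof.* Put $a_i=1/(U'-c_i)$ and $a_{k+1}=0$. Multiply the $i$th hypothesis by $a_i-a_{i+1}\ge0$ and sum. ∎

**Random phases.** For $c\in[L,U-b]$ and $\rho\in(0,1)$, a *$c$-phase* consists of independent prices, each equal to $c$ with probability $\rho$ and to $U$ otherwise. A run of $m$ prices $c$ gives $\mathrm{OPT}\le c+b/m$. We may therefore choose the length of the phase, independently of $c$, so that any instance containing it has $\mathbb E\,\mathrm{OPT}\le c+\rho$.

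Step $j$ of a $c$-phase costs the player at least

$$(c+b)x_j-b\,x_{j-1}\mathbf 1[\text{the price at step }j\text{ is }c].\tag{4}$$

The indicator is independent of $x_{j-1}$. So the subtracted terms have total expectation at most $b\rho$, over any number of phases.

**Proof of Lemma 3.2.** Let $w=|x^{\le t}|$ and $V=C(x^{\le t})+(1-w)U$. Take equally spaced prices from $c_1=\psi(w)$ down to $c_k=L$, and let $T_0$ be the total length of $k$ phases.

Continuation $i$ consists of a $c_1$-phase, ..., a $c_i$-phase, and then prices $U$ until time $T$. The expected volume $v_j$ bought in phase $j$ is the same in all continuations $i\ge j$. By (4) and competitiveness,

$$V-\sum_{j\le i}(U-b-c_j)v_j-b\rho\le\gamma(c_i+\rho).$$

Since $\sum_jv_j\le1-w$, Lemma A.1 gives

$$1-w\ge\frac{V-(b+\gamma)\rho-\gamma\psi(w)}{U-b-\psi(w)}+\gamma\sum_{i=2}^k\frac{c_{i-1}-c_i}{U-b-c_i}.$$

By (1), the last term is $1-w-O(1/k)$. This is uniform in $w$, because $\psi(0)<U-b$. Hence $V\le\gamma\psi(w)+\varepsilon$ for large $k$ and small $\rho$, which is the claim. ∎

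### A.2 Lower bounds on the trade-off

**Proof of Theorem 3.3.** Fix $p\in[L,U]$. Take equally spaced prices from $c_1=\max\{p,U/\gamma\}$ down to $c_k=p$. Present each for $m$ steps, and finish with $T_0$ steps of price $U$. Fix a message that achieves consistency on this instance. Below, $o(1)$ refers to $k,m\to\infty$ and $\varepsilon\to0$.

Let $W_i$ be the volume bought in the first $i$ blocks, and let $W=W_k$. We claim that the purchases in these blocks cost at least $A(p,W)-o(1)$. This is immediate if $p\ge U/\gamma=\lambda(0)$.

Otherwise, replace all prices after block $i$ by $U$. This instance has $\mathrm{OPT}\le c_i+b/m$, so robustness gives the hypotheses of Lemma A.1 with $U'=U$ and $V=U-\gamma b/m$. Applying the lemma to the first $i$ blocks gives, uniformly in $i$,

$$W_i\ge\gamma\int_{c_i}^{U/\gamma}\frac{ds}{U-s}-o(1)=\lambda^{-1}(c_i)-o(1).$$

If cumulative volume $u$ is reached in block $i\ge2$, then $u\ge W_{i-1}$, and so $\lambda(u)\le c_{i-1}+o(1)=c_i+o(1)$. In block 1, $\lambda(u)\le c_1$. Every price is at least $p$, so the claim follows.

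Lemma 3.2 and consistency now give

$$A(p,W)\le B(W)+o(1),\qquad A(p,W)+(1-W)U\le\eta p+o(1).$$

By the first inequality, every limit point of $W$ is at most $\bar w(p)$. Since $A(p,w)+(1-w)U$ is nonincreasing in $w$, the second proves the theorem. ∎

**Proof of Theorem 3.4.** Let $m=\lceil b/((1-2\zeta)\delta)\rceil$. Present the price $c=U/\alpha+\zeta\delta$ for $m$ steps, and then $U$ for $T_0$ steps. Fix a message that achieves consistency, and let $W_j$ be the volume after step $j$.

We have $\mathrm{OPT}\le c+b/m\le U/\eta-\zeta\delta$, while the player pays at least $(1-W_m)U$. Hence $W_m\ge\zeta\delta/U$.

Reaching the rate $x_j=W_j-W_{j-1}$ costs at least $bx_j$. Lemma 3.2 and $\psi\le U/\alpha$ therefore give, for $j\le m$,

$$cW_j+b(W_j-W_{j-1})\le S+\varepsilon+(U/\alpha+b)W_j .$$

Equivalently, $\zeta\delta W_j\le S+\varepsilon+bW_{j-1}$. Since $b/(\zeta\delta)\ge2$, iteration yields

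$$W_m\le\frac{2(S+\varepsilon)}{b}\left(\frac b{\zeta\delta}\right)^m .$$

Combine the two bounds on $W_m$, let $\varepsilon\to0$, and use $S\le(\gamma-\alpha)U/\alpha$. ∎

### A.3 Offline structure and the fallback rule

The function $C$ is convex. It is also submodular, being a sum of one-variable functions and convex functions of differences. Hence the minimizers of $F_s(x)=C(x)-s|x|$ on $X_t$ form a compact set closed under coordinatewise minimum, and $y^{t,s}$ exists.

Each $K_t$ is convex with slopes in $[L,U+b]$, and $|y^{t,s}|$ is the measure of the set where its slope is below $s$. In particular, $Q_t(s)=0$ for $s\le L$. For a correct forecast, $\mathrm{OPT}=\int_0^1\min\{\mu,U\}$.

**Lemma A.2.** *Let $t\le t'$ and $s\le s'$, and let $x$ minimize $F_{s'}$ on $X_{t'}$. Let $y$ be $0$ or $y^{t,s}$, and put $n=|x^{\le t}|-|y|$ and $r=|x^{>t}|$. Then $y\le x$ and*

$$C(x^{\le t})\le s|y|+\big[K_{t'}(|x|)-K_{t'}(|x|-n)\big]+b\min\{n,r\}.$$

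*The bracket is at most $s'n$.*

*Proof.* The first claim is the monotonicity argument of Topkis [10]. Let $y=y^{t,s}$. Optimality of $x$ and $s\le s'$ give $F_s(x\vee y)\ge F_s(x)$. Submodularity then gives $F_s(x\wedge y)\le F_s(y)$. Since $y$ is the least minimizer, $y\le x$.

For every $v\in X_t$,

$$C(v+x^{>t})=C(v)+C(x^{>t})-b\min\{v_t,x_{t+1}\}.$$

Subtracting the cases $v=x^{\le t}$ and $v=y$ gives

$$C(x^{\le t})=C(y)+\big[C(x)-C(y+x^{>t})\big]+b\big[\min\{x_t,x_{t+1}\}-\min\{y_t,x_{t+1}\}\big].$$

Here $C(y)\le s|y|$, $C(x)=K_{t'}(|x|)$, and $C(y+x^{>t})\ge K_{t'}(|x|-n)$. The last bracket is at most $\min\{x_t-y_t,x_{t+1}\}\le\min\{n,r\}$. The final claim holds because $s'$ is a subgradient of $K_{t'}$ at $|x|$. ∎

It follows that a threshold schedule $x=x^{[s]}$, whose volume is $Q_T(s)$, satisfies for every $t$

$$n:=|x^{\le t}|-Q_t(s)\ge0,\qquad C(x^{\le t})\le s|x^{\le t}|+b\min\{n,|x^{>t}|\}.\tag{5}$$

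Indeed, if $Q_T(s)<1$, this is Lemma A.2. If $Q_T(s)=1$ and $t<t^*$, apply the lemma to both schedules in the combination, and use convexity of $C$ and concavity of the minimum. If $t\ge t^*$, then $x^{\le t}=x$, $Q_t(s)=1$, and $C(x)\le s$.

For the true instance, let $z_j(s)$ be the largest minimizer of $g_j(z)-sz$ on $[0,d_j]$, and let $q_t(s)=\sum_{j>t}z_j(s)$. Buying any amount up to $z_j(s)$ at step $j$ costs at most $s+b$ per unit, switching included.

**Lemma A.3.** *If the forecast is correct through step $t$, then for $\nu\in[L,U]$,*

$$\mathrm{OPT}\ge\nu-\int_L^\nu\min\{1,Q_t(s)+q_t(s)\}\,ds .$$

*Proof.* Delete the switching terms of the steps after $t$. The relaxed problem buys one unit from separate convex sources: $K_t$, the functions $g_j$ with $j>t$, and the compulsory trade. For $s\le U$, at most $\min\{1,Q_t(s)+q_t(s)\}$ of this unit has marginal price below $s$. All marginal prices are at least $L$. Integrating over $s$ gives the bound. ∎

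**Lemma A.4 (Fallback rule).** *Suppose the forecast is correct through step $t$, and the player has bought volume $W$. Put $V=C(x^{\le t})+(1-W)U$, $Q=Q_t$, and*

$$\Phi(\nu)=\gamma\nu-\gamma\int_L^\nu Q,\qquad N(\nu)=\int_{\{u:\,\psi(u)<\nu\}}\big(1-Q(\psi(u))\big)\,du .$$

*If some $\nu\in[L,\psi(0)]$ has $V\le\Phi(\nu)$ and $W+N(\nu)\le1$, then the player can finish online with total cost at most $\gamma\,\mathrm{OPT}$.*

*Proof.* Start a new agent for each $u$ with $\psi(u)<\nu$. At each step $j>t$ it buys $z_j(\psi(u))$, stopping exactly when it has bought $1-Q(\psi(u))$. The player follows the integral of these schedules, which adds volume at most $N(\nu)$.

Each unit bought by agent $u$ saves at least $U-b-\psi(u)$ against the compulsory trade. By (1), the total cost is at most

$$V-\gamma\int_L^\nu\min\{1-Q,q_t\}\ \le\ \gamma\nu-\gamma\int_L^\nu\min\{1,Q+q_t\}.$$

Lemma A.3 completes the proof. ∎

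### A.4 Consistency and robustness of PLAN

**Proof of Theorem 4.1.** By (3), $S\ge b$. Put $P_u(\xi)=\max\{\mu(\xi),\lambda(u)\}$.

*Step 1: individual agents.* Since $\mu$ is nondecreasing and $\bar w$ is nonincreasing, the set defining $a(u)$ is an initial segment of $(0,1]$.

If $p\le\psi(u)$, then $A(p,u)\le\int_0^u\psi\le B(u)$, so $\bar w(p)\ge u$. As $\tau\le\psi$, it follows that $a(u)\ge Q_T(\tau(u))$.

An early agent therefore has $a(u)=1$. It also has $\mu(1)\le\tau(u)<U-b$. So early agents exist only when $\tau=\lambda$, and for them $P_u\equiv\tau(u)$.

Fix $t$ and $x=x^u$. Let $Q$ be either $0$ or $Q_t(\tau(u))$, and put $n=|x^{\le t}|-Q$ and $r=|x^{>t}|$. We claim that $n\ge0$ and

$$C(x^{\le t})\le\tau(u)Q+\int_{a(u)-n}^{a(u)}P_u(\xi)\,d\xi+b\min\{n,r\}.\tag{6}$$

For an early agent this follows from (5). For any other agent, $a(u)\ge|y^{T,\tau(u)}|$, so $K_T$ has a subgradient $s'\ge\tau(u)$ at $a(u)$. Its schedule minimizes $F_{s'}$, and Lemma A.2 gives (6).

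*Step 2: consistency.* Take $t=T$ and $Q=0$ in (6), and exchange the integrals over $u$ and $\xi$. The planned total cost is at most

$$\int_{\{\mu\le U\}}\big[A(\mu,\bar w(\mu))+(1-\bar w(\mu))U\big]\,d\xi+\int_{\{\mu>U\}}U\,d\xi .$$

Since $H(\gamma)\ge1$, this is at most $H(\gamma)\int_0^1\min\{\mu,U\}=H(\gamma)\,\mathrm{OPT}$.

*Step 3: the state at an interruption.* Let $t\le T$ be the length of the longest correct prefix of the forecast. Use the notation $W,V,Q,\Phi,N$ of Lemma A.4, and let $C_0$ be the player's value of $C(x^{\le t})$. Put $\bar\nu=\max\{L,\tau(0)\}\le\psi(0)$. We show that

$$V-\Phi(\nu)\le(U-b-\nu)\big(1-W-N(\nu)\big)\qquad\text{for all }\nu\in[L,\bar\nu].\tag{7}$$

Write $\pi=\nu+b$. Apply (6) with the choice $Q_t(\tau(u))$ when $\tau(u)<\nu$, and with the choice $0$ otherwise. Since $n+r\le a(u)$,

$$\int_{a(u)-n}^{a(u)}(P_u-\pi)+br\le\int_0^{a(u)}\max\{P_u-\pi,b\}.$$

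Integrating over agents and exchanging integrals gives

$$C_0-\pi W\le-\int_{\{\tau<\nu\}}(\pi-\tau)Q(\tau)\,du+\sup_{p\in[L,U]}J(p),\tag{8}$$

where $J(p)=\int_0^{\bar w(p)}\max\{p-\pi,\lambda(u)-\pi,b\}\,du\ge0$.

We first bound $J$. If $p-\pi\ge b$, then with $w=\bar w(p)$,

$$J(p)=A(p,w)-\pi w\le B(w)-\pi w=S+\int_0^w(\psi-\nu).$$

If $p-\pi<b$, the integrand of $J$ is at most $b+(\psi-\nu)_+$, and $b\le S$. In both cases,

$$J(p)\le S+\int_0^1(\psi-\nu)_+=\gamma L-\pi+\int_0^1(\nu-\psi)_+ .$$

Next, the integral in (8) is at least $\int_0^1(\nu-\psi)_+Q(\psi)\,du$. This is clear if $\tau=\psi$ or $\nu=L$. Otherwise $\tau=\lambda$ and $\lambda(1)\le L<\nu\le\lambda(0)$. The claim then follows from (1) and

$$\frac{\nu+b-s}{U-s}\ge\frac{\nu-s}{U-b-s}\qquad(s\le\nu<U-b).$$

Substituting both bounds into (8), and using (1) once more,

$$C_0+(1-W)\pi\le\gamma L+\int_0^1(\nu-\psi)_+\big(1-Q(\psi)\big)\,du=\Phi(\nu)-(U-\pi)N(\nu).$$

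This is (7).

*Step 4: the fallback is feasible.* We first check that $V\le\Phi(\bar\nu)$.

If $\tau=\psi$, then $n\ge0$ in (6) gives $W\ge\int_0^1Q(\psi)\,du=1-N(\bar\nu)$. So (7) gives the claim.

If $\tau=\lambda$, then $P_u+b\le U$ for all agents. Hence (6) and (1) give

$$V\le U-\int_0^1(U-\lambda)Q(\lambda)\,du=U-\gamma\int_L^{\bar\nu}Q\le\Phi(\bar\nu).$$

The least $\nu\ge L$ with $V\le\Phi(\nu)$ therefore lies in $[L,\bar\nu]$. If $\nu=L$, then $N(\nu)=0$. Otherwise $V=\Phi(\nu)$, and (7) gives $W+N(\nu)\le1$. In both cases Lemma A.4 applies, so PLAN is $\gamma$-robust. ∎

### A.5 The frontier near $\alpha$

**Proof of Theorem 4.3.** In Theorem 3.4, $\eta=\alpha-\epsilon$ gives $\delta\sim U\epsilon/\alpha^2$. Letting $\epsilon\to0$ and then $\zeta\to0$ proves the lower bound.

For the upper bound, use the function $\psi$ for $\gamma=\alpha$, and put $\nu=\psi(0)=U/\alpha$. Fix $\zeta\in(0,1/4)$. For small $\delta>0$, set

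$$\omega=\delta^{1-\zeta},\qquad n=\lfloor(1-3\zeta)b/\delta\rfloor,\qquad\sigma=(2\omega/b)^n .$$

We may assume $2\omega<b$, $\nu-\omega\ge L$, and $\nu+\delta\le U$. The *saving* of an algorithm is $U$ minus its total cost.

*The first algorithm.* Agent $u$ plays $x^{[\psi(u)]}$ while the forecast is correct, say through step $t$. Afterwards it buys $z_j(\psi(u))$ at each step until its volume is 1.

By (5), it buys at least $\min\{1,Q_t(\psi(u))+q_t(\psi(u))\}$ and pays at most $\psi(u)+b$ per unit. By (1) and Lemma A.3, the algorithm is $\alpha$-robust. With a correct forecast, agent $u$ pays at most $\psi(u)$ per unit, so the saving is at least

$$\int_0^1(U-\psi)Q_T(\psi)\,du\ \ge\ \alpha\Big(1+\frac bU\Big)\int_L^\nu Q_T=\alpha\Big(1+\frac bU\Big)\max_{|x|\le1}\big(\nu|x|-C(x)\big).\tag{9}$$

*The second algorithm.* Let $\hat x$ be optimal for the forecast. For each *layer* $\ell\in[0,1)$, let $c_j(\ell)$ be the right derivative of $g_j$ at $\ell$, or $+\infty$ if $\ell\ge d_j$. The agent with threshold $s=\psi(u)$ keeps a level $e_j(\ell)$ in each layer, starting from $e_0=0$:

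$$e_j=\begin{cases}1&\text{if }c_j\le s,\\[2pt] \min\Big\{1,\ \dfrac{b}{c_j-s}\max\{e_{j-1},\,\sigma\mathbf 1[\ell<\hat x_j]\}\Big\}&\text{if }s<c_j\le s+b,\\[6pt] 0&\text{if }c_j>s+b.\end{cases}$$

It buys $x_j=\int_0^1e_j\,d\ell$, stopping exactly at volume 1. By induction, $e_j$ is nondecreasing in $s$. In the first two cases, $e_j\ge e_{j-1}$. In all three, with $\infty\cdot0=0$,

$$c_je_j+b(e_j-e_{j-1})_+\le(s+b)e_j+b\sigma\mathbf 1[\ell<\hat x_j].$$

Since $c_j$ is nondecreasing in $\ell$, we have $g_j(x_j)\le\int c_je_j\,d\ell$. Also $(x_j-x_{j-1})_+\le\int(e_j-e_{j-1})_+\,d\ell$. So step $j$ costs at most $(s+b)x_j+b\sigma\hat x_j$. This also holds for a truncated last purchase, because the cost of a step is convex in $x_j$ and vanishes at 0.

Let $v(s)$ be the agent's final volume. By (1), the saving of the algorithm is at least

$$\alpha\int_L^\nu v(s)\,ds-b\sigma.\tag{10}$$

Since $v(s)\ge\min\{1,q_0(s)\}$, Lemma A.3 bounds its total cost by $\alpha\,\mathrm{OPT}+b\sigma$.

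*The mixture.* Give weight $\zeta$ to the first algorithm and $1-\zeta$ to the second. The result is $(\alpha+b\sigma/L)$-robust.

Now suppose the forecast is correct. A *run* in layer $\ell$ is a maximal interval $I$ of $\{j:\hat x_j>\ell\}$. For a run, put

$$m=|I|,\qquad G=\sum_{j\in I}(\nu-c_j),\qquad D=\sum_{j\in I}(c_j-\nu)_+ .$$

Let $M$ count the steps of $I$ at which $e_j=1$ for the threshold $\nu-\omega$. Write $\langle\cdot\rangle$ for the sum over runs, integrated over layers. Then $\langle m\rangle=|\hat x|\le1$ and $\langle G-b\rangle=\nu|\hat x|-C(\hat x)$, so

$$\nu+\delta-\mathrm{OPT}\le\langle G-b+\delta m\rangle.\tag{11}$$

Keeping only the runs with $G>b$ shows that the maximum in (9) is at least $\langle(G-b)_+\rangle$.

Since $\langle m\rangle\le1$, we also have $v(s)\ge\langle\#\{j\in I:e_j=1\}\rangle$. A step has level 1 for all $s\ge c_j$, and the $M$ counted steps have level 1 for all $s\ge\nu-\omega$. Hence the integral in (10) is at least $\langle\max\{G+D,\omega M\}\rangle$.

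The mixture therefore saves at least $\alpha\langle\Gamma\rangle-b\sigma$, where

$$\Gamma=\zeta(1+b/U)(G-b)_++(1-\zeta)\max\{G+D,\omega M\}\ge0 .$$

We claim that, for small $\delta$, every run satisfies $\Gamma\ge G-b+\delta m$. Put $\kappa=U/(\zeta b)$.

**Case 1: $G\ge\kappa\delta m$.** Since $\zeta(1+b/U)\le1$, we get $\Gamma\ge G+\zeta bG/U-b\ge G-b+\delta m$.

**Case 2: $(1-\zeta)(D+b)\ge\delta m$.** Here $\Gamma\ge\zeta(G-b)+(1-\zeta)(G+D)=G-b+(1-\zeta)(D+b)$, which suffices.

**Case 3: neither holds.** Consider the threshold $\nu-\omega$. Call a step *good* if $c_j\le\nu+\omega$, and a *break* if $c_j>\nu-\omega+b$. At most $D/\omega$ steps are not good. Removing the breaks leaves at most $(D+b)/(b-\omega)$ intervals.

Within each interval the level never decreases, and after $i\ge1$ good steps it is at least $\min\{1,\sigma(b/2\omega)^i\}$. So at most $n$ good steps per interval have level below 1. Therefore

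$$m-M\le\frac D\omega+\frac{n(D+b)}{b-\omega}\le\frac{m}{1-\zeta}\left(\delta^\zeta+\frac{(1-3\zeta)b}{b-\omega}\right)\le(1-\zeta)m$$

for small $\delta$. It follows that $\Gamma\ge(1-\zeta)\zeta\omega m\ge(\kappa+1)\delta m\ge G-b+\delta m$. The required smallness of $\delta$ depends only on $\zeta,L,U,b$. This proves the claim.

By (11), the claim, and $\Gamma\ge0$, the total cost is at most

$$U-\alpha(\nu+\delta-\mathrm{OPT})_++b\sigma\ \le\ \frac{U}{\nu+\delta}\,\mathrm{OPT}+b\sigma .$$

Choose $\delta=(1+\zeta)U\epsilon/\alpha^2$. Then $U/(\nu+\delta)=\alpha-(1+\zeta)\epsilon+O(\epsilon^2)$ and $\sigma=o(\epsilon)$. So the mixture is $(\alpha-\epsilon)$-consistent for small $\epsilon$. Finally,

$$\ln\frac1\sigma\sim\frac{(1-3\zeta)(1-\zeta)}{1+\zeta}\cdot\frac{b\alpha^2}{U}\cdot\frac1\epsilon\ln\frac1\epsilon .$$

Letting $\zeta\to0$ proves the upper bound. ∎

### A.6 Evaluating and comparing the frontiers

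**Proof of Theorem 5.1.** By (3), $2\alpha\ge\alpha+b/L$. So it suffices to show that $H(\gamma)=\eta_0(\gamma)$. Scale prices so that $U=1$, and put $h=\gamma L\le1$. By (1),

$$\eta_0=1+\frac\gamma L\int_L^{1/\gamma}\frac{s-L}{1-s}\,ds\ \ge\ 1+\frac{\gamma}{2L}\Big(\frac1\gamma-L\Big)^2=\frac{1+h^2}{2h}.\tag{12}$$

For fixed $h$, the gap in (12) vanishes as $\theta\to\infty$. Taking $h=1/2$ gives the limit $5/4$ in Section 5.

At robustness $\alpha$, concavity of $\psi$ and (2) give $\alpha L\ge\psi(0)/2=1/(2\alpha)$. Since $\gamma\ge2\alpha$, it follows that $\lambda\le1/\gamma\le h$.

If $p\le h$, then $A(p,1)\le h=B(1)$, so $\bar w(p)=1$. The ratio defining $H$ is then $\int_0^1\max\{1,\lambda/p\}$. Its largest value is $\eta_0$, attained at $p=L$.

If $p>h$, then $A(p,w)=pw$. Since $\psi$ decreases, (2) and (3) give

$$\int_w^1(\psi+b)\le(1-w)(h-S)\le(1-w)h/2 .$$

Thus $\bar w(p)\ge h/(2p-h)$, and the ratio is at most $\frac{(2+h)p-2h}{p(2p-h)}$. This is at most the right side of (12) precisely when

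$$2(1+h^2)p^2-h(5+2h+h^2)p+4h^2\ge0 .$$

That inequality holds because its discriminant is $h^2(h-1)^3(h+7)\le0$. ∎

**Proof of Proposition 5.2.** For small $\rho$, present an $(L+\rho)$-phase followed by $m>b/\rho$ further steps. Advise buying uniformly in those last $m$ steps. Let $v$ be the expected volume bought in the phase.

If the last prices are $U$, then (4) and robustness give

$$U-(U-b-L-\rho)v-b\rho\le\gamma(L+2\rho).$$

If the last prices are $L$, the advice is optimal. Indeed, any schedule pays at least $L+b/m$ per unit bought in the last block and at least $L+\rho$ per unit elsewhere. Then (4) and consistency give $L+bv-b\rho\le\eta(L+\rho)$. Eliminate $v$ and let $\rho\to0$. ∎

**Proof of Proposition 4.2.** Take $b=U/2$ and $\gamma=\theta$, with $\theta$ large. By (3), $\alpha\le\theta/2+2$, so $\gamma-\alpha\ge b/L-2\ge cb/L$. Since $\lambda\le L$ and $B(1)=U$, we have $H(\gamma)=1$.

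Present the prices $U-L/2$ and $U-b$, followed by $T_0$ prices $U$. Buying half in each of the first two steps shows that $\mathrm{OPT}\le U-L/4$. Every schedule has total cost at least $U-Lx_1/2$. So consistency tending to 1 forces $x_1\ge1/2-o(1)$.

On the other hand, Lemma 3.2 gives

$$(U-L/2+b)x_1\le U-(1-x_1)(L+b)+\varepsilon .$$

As $\varepsilon\to0$, this bounds $x_1$ by $(U-2L)/(2U-3L)<1/2$. Hence $\eta^*(\gamma)>1=H(\gamma)$. ∎
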